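\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Database Cleaning under an Unknown Total Acyclic Priority\\
with a Near-Linear Number of Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A total acyclic priority on the conflicts of an inconsistent database selects exactly one repair, but it may orient quadratically many conflicts. We ask how many of them a user has to resolve before that repair is known. The priority is fixed in advance but hidden, and a question reveals it on one conflicting pair. For $n$ tuples and $k$ functional dependencies, $k(k+2)n$ questions suffice deterministically. Our main result is a randomized procedure that never errs and asks $O(n\log^9 n)$ questions in expectation on every conflict graph. In graph terms, the kernel of an unknown acyclic orientation of a known graph can be found with a near-linear expected number of edge queries. In contrast, $\Omega(n^2)$ questions are needed in the worst case to learn the priority itself, or to find the preferred repair when the priority may be partial.
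\end{abstract}

\section{Introduction}
An inconsistent database usually has many repairs \cite{ABC99}. Staworko and Chomicki \cite{SC05} choose among them with a \emph{priority}, which says for some pairs of conflicting tuples which one is better. Their postulate of categoricity requires a total acyclic priority to leave a single repair, and they accordingly regard such a priority as a program for cleaning the database.

Somebody has to supply this program. When it cannot be derived from timestamps or a ranking of sources, it comes from a user who examines conflicts one at a time. A relation with $n$ tuples can have $\Theta(n^2)$ conflicts. Nor can we simply sort the tuples, because a priority says nothing about two tuples that do not conflict. How much of the cleaning program must be read in order to run it?

\begin{example}\label{ex:intro}
The relation in Table~\ref{tab:mgr} has nine conflicts with respect to $\mathit{Dept}\to\mathit{Name}$ and $\mathit{Name}\to\mathit{Dept}$.
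\begin{table}[ht]
\centering
\begin{tabular}{|l|cccccc|}
\hline
 & $t_1$ & $t_2$ & $t_3$ & $t_4$ & $t_5$ & $t_6$\\
\hline
Dept & Sales & Sales & Sales & Legal & Legal & Legal\\
Name & Ann & Ben & Eve & Ann & Ben & Eve\\
\hline
\end{tabular}
\caption{\label{tab:mgr}Conflicting reports about managers}
\end{table}
Suppose that the user prefers $t_1$ to $t_2$, $t_3$ and $t_4$, and prefers $t_5$ to $t_6$. Then the repair is $\{t_1,t_5\}$, and the other five conflicts are irrelevant.

Suppose instead that the third answer favors $t_4$, and that $t_4$ also beats $t_5$ and $t_6$. Then $t_4$ is kept and $t_1$ is deleted. The first two answers were wasted, and $t_2$ and $t_3$ must be examined again.
\end{example}

Fewer than $n$ well-chosen answers always determine the repair. The difficulty is the waste seen in the example: a tuple may win many comparisons and then be deleted. Our contributions are the following.
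\begin{itemize}
\itemsep 0pt
\item For $k$ functional dependencies, the repair selected by a hidden total acyclic priority can be found deterministically with $k(k+2)n$ questions (Theorem~\ref{thm:fd}).
\item For an arbitrary conflict graph, and a total acyclic priority fixed in advance, it can be found without error with $O(n\log^9n)$ questions in expectation (Theorem~\ref{thm:main}). This bound is independent of the schema and the constraints, and it is optimal up to the logarithmic factors.
\item Totality is essential. If the user may be indifferent, then $\Omega(n^2)$ questions are needed, even for one key and even if the preferred repair is promised to be unique (Proposition~\ref{prop:partial}).
\end{itemize}
We know of no earlier subquadratic bound for arbitrary conflict graphs. The recent optimal algorithms for generalized sorting \cite{DM26,OGS26} use the same kind of question, but assume that the hidden orientation has a directed Hamiltonian path. Section~\ref{sec:related} gives the comparison.

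\section{Basic notions and definitions}
\subsection{Priorities and preferred repairs}
We recall the notions of \cite{SC05}. Let $r$ be a relation instance with $n\ge2$ tuples and let $F$ be a set of functional dependencies. Two tuples \emph{violate} $X\to Y$ if they agree on $X$ but not on $Y$. They \emph{conflict} if they violate a member of $F$. The \emph{conflict graph} has vertex set $r$ and the conflicting pairs as edges. Its maximal independent sets are the \emph{repairs}. We write $v(x)$ for the set consisting of $x$ and its neighbors.

If the schema may vary, every graph is a conflict graph. Give the tuples distinct identifiers, and for each edge add a key attribute on which only the two ends of that edge agree.

A \emph{priority} $\prec$ orients some edges of the conflict graph, and $y$ \emph{dominates} $x$ if $x\prec y$. The priority is \emph{total} if it orients all edges, and \emph{acyclic} if it has no directed cycle. There are two kinds of preferred repairs.
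\begin{itemize}
\itemsep 0pt
\item An \emph{$l$-repair} is built by repeatedly keeping a remaining tuple $x$ that no remaining tuple dominates, and removing $v(x)$.
\item For repairs $r_1,r_2$, write $r_1\ll r_2$ if each tuple of $r_1\setminus r_2$ is dominated by a tuple of $r_2\setminus r_1$. A \emph{$g$-repair} is a repair $r_1$ such that $r_1\ll r_2$ holds for no other repair $r_2$.
\end{itemize}

\begin{fact}[{\cite[Section 3.3]{SC05}}]\label{fact:sc}
For an acyclic priority there is at least one $l$-repair, and every $l$-repair is a $g$-repair.
\end{fact}

\subsection{Cleaning by questions}
Unless stated otherwise, $\prec$ is total and acyclic. For the analysis only, we fix a linear order $<$ on $r$ that extends $\prec$.

\begin{definition}[Clean instance]
The \emph{clean instance} $K$ is the conflict-free subset of $r$ such that every tuple outside $K$ is dominated by a tuple of $K$.
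\end{definition}

Equivalently, a tuple is in $K$ if and only if no tuple of $K$ dominates it. Downward induction along $<$ shows that there is exactly one such set. It is the classical kernel of an acyclic digraph \cite{vNM44}.

\begin{definition}[Cleaning procedure]
A \emph{question} names two conflicting tuples, and its answer says which one dominates the other. A \emph{cleaning procedure} receives $r$ and $F$, asks questions adaptively, and returns $K$. A randomized procedure must halt with probability~$1$ and must never return a wrong set. The priority is fixed before the run, and expectations refer to the random choices of the procedure.
\end{definition}

\section{Basic properties}
\subsection{Small categorical priorities}
A small part of the priority already selects $K$.

\begin{proposition}\label{prop:cert}
For each $x\notin K$ choose $\kappa(x)\in K$ with $x\prec\kappa(x)$. Under every acyclic priority containing these $n-|K|$ pairs, $K$ is the only $l$-repair and the only $g$-repair.
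\end{proposition}
\begin{proof}
The set $K$ is a repair. If $r'$ is another repair and $x\in r'\setminus K$, then $\kappa(x)\in K\setminus r'$. Hence $r'\ll K$, so $r'$ is not a $g$-repair. Now apply Fact~\ref{fact:sc}.
\end{proof}

Both of our procedures find such a map $\kappa$ along with $K$.

\subsection{Lower bounds}
If all tuples share the value of a key, cleaning amounts to finding a maximum. Every other tuple must lose a comparison, so $n-1$ questions are necessary. Learning the whole priority costs much more, by a well-known example \cite{ATT95}.

\begin{example}\label{ex:bip}
Take the schema $(\mathit{Dept},\mathit{Name},\mathit{Source})$ with $\mathit{Dept}\to\mathit{Name}$. Let $\lfloor n/2\rfloor$ sources report that Ann manages Sales and $\lceil n/2\rceil$ that Ben does. Let every tuple of the first group dominate every tuple of the second. Reversing any one pair leaves the priority acyclic. So all $\lfloor n^2/4\rfloor$ conflicts must be examined before the priority is known with certainty.
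\end{example}

For partial priorities, where a question may have the answer ``neither,'' a standard counting argument shows that cleaning itself is this expensive.

\begin{proposition}\label{prop:partial}
Let $n$ tuples share the value of a key. Suppose that the hidden priority is acyclic, possibly partial, and has exactly one $l$-repair and one $g$-repair. Every randomized procedure that asks at most $n^2/50$ questions finds this repair with probability at most $1/2+o(1)$ for some such priority.
\end{proposition}
\begin{proof}
Here the preferred repairs of both kinds are the singletons of undominated tuples. Choose a directed Hamiltonian cycle $Z$ uniformly at random, and obtain the priority by deleting a uniformly random arc. Exactly one tuple is then undominated. By averaging, it suffices to consider a deterministic procedure that asks at most $q=\lfloor n^2/50\rfloor$ distinct questions, whatever answers it receives.

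Run it on $Z$ itself, and call a question a \emph{hit} if it reveals an arc. Let $m=\lceil n/2\rceil$. The positions and directions of the first $m$ hits determine $m$ arcs of $Z$, and at most $(n-m-1)!$ cycles contain these arcs. So the probability of $m$ or more hits is at most
\[
\binom qm 2^m\,\frac{(n-m-1)!}{(n-1)!}\le\Big(\frac{2eq}{m(n-m)}\Big)^m=o(1).
\]
If there are fewer than $m$ hits, the deleted arc is among them with probability at most $1/2$. If it is not among them, the deletion does not change the run, and the output is correct for at most one of the $n$ arcs. The success probability is therefore at most $1/2+1/n+o(1)$.
\end{proof}

\subsection{Cleaning with a stack}
Both procedures are instances of Algorithm~\ref{alg:stack}. It keeps a set $A$ of \emph{live} tuples; the other tuples are \emph{dead}. It also keeps a stack, whose members may put \emph{marks} on tuples that they dominate. The \emph{candidates} of the top tuple are its live neighbors that are neither marked nor on the stack.

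\begin{algorithm}[ht]
\caption{\label{alg:stack}Cleaning with a stack}
\begin{algorithmic}[1]
\State $A\gets r$; the stack is empty and nothing is marked
\While{$A\neq\varnothing$}
  \State if the stack is empty, push the first live tuple
  \State $x\gets$ the top of the stack
  \If{$x\notin A$}
    \State pop $x$ and erase the marks made by $x$
  \ElsIf{$x$ has no candidates}
    \State output $x$; \ $A\gets A\setminus v(x)$
  \Else
    \State choose a candidate $z$ and ask about $\{x,z\}$\label{line:choose}
    \State if $x\prec z$, push $z$; otherwise $x$ marks $z$\label{line:act}
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

A \emph{step} is one execution of lines \ref{line:choose}--\ref{line:act}. We number the steps $0,\dots,T-1$. The top tuple at step $t$ is its \emph{owner} $x_t$, and $C_t$ is the set of candidates at that step.

\begin{proposition}\label{prop:stack}
The following hold however the candidates are chosen.
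\begin{enumerate}
\itemsep 0pt
\item The stack increases in $<$ from bottom to top. Every live tuple that dominates $x_t$ belongs to $C_t$.
\item A tuple is pushed at most once, and is popped only when dead.
\item The output is $K$. A tuple of $K$ dies only by being output. A tuple $x\notin K$ dies when some $\kappa(x)\in K$ with $x\prec\kappa(x)$ is output, and $\kappa(x)$ is a candidate at every step owned by $x$.
\item $T<n^2$. At most $n$ steps push a tuple, and at most $n$ steps with owner in $K$ make a mark.
\end{enumerate}
\end{proposition}
\begin{proof}
A tuple pushed in a step dominates the previous top. A marked tuple is dominated by a member of the stack. So no tuple that is marked or on the stack is greater than the top, which gives~(1). Item~(2) holds because only live tuples are pushed and only dead ones are popped.

By the same observation, a tuple that is output dominates all its live neighbors. The output is therefore conflict-free and dominates everything else, so it equals $K$. The tuple $\kappa(x)$ is live as long as $x$ is, and (3) follows from~(1).

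After $x$ asks about $z$, the tuple $z$ has either been pushed or stays marked until $x$ is popped. So $x$ never asks about $z$ again, and $T<n^2$. If $x\in K$ marks $z$, then $z$ is dead by the time the mark is erased. Each tuple is thus marked at most once by members of $K$.
\end{proof}

We call $\kappa(x)$ the \emph{killer} of $x$. What remains to be controlled is the number of marks made by tuples outside $K$, and this depends on the choices.

\begin{example}
Let $a_i$ conflict with $b_j$ for $1\le i\le j\le m$, and let $b_1>a_1>b_2>a_2>\dots>b_m>a_m$. Suppose that the algorithm starts from $a_1,a_2,\dots$ in turn and tries candidates in the order $b_m,b_{m-1},\dots$. Then it asks about all $m(m+1)/2$ conflicts.
\end{example}

\section{Computational properties}
\subsection{A bounded number of dependencies}
\begin{theorem}\label{thm:fd}
There is a deterministic polynomial-time cleaning procedure that asks at most $k(k+2)n$ questions for every set of $k\ge1$ functional dependencies and every total acyclic priority.
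\end{theorem}
\begin{proof}
We label each step with a dependency. The owner $x$ considers the dependencies that it violates together with some candidate. It selects one that it has used least often as a label, and chooses a candidate with which it violates that dependency.

For $x\notin K$, fix a dependency $f(x)$ violated by $x$ and $\kappa(x)$. Let $c(x)$ be the number of steps of $x$ labeled $f(x)$. By Proposition~\ref{prop:stack}(3), this label is available at every step of $x$. So $x$ uses every other label at most $c(x)+1$ times, and owns at most $k\,c(x)+k-1$ steps.

Suppose that $x\notin K$ marks $y$ in a step labeled $f(x)=X\to Y$. We claim that $y$ is never again chosen in a step with this label. Otherwise let $x'$ own such a later step. By then the mark has been erased, so $x$ is dead and $\kappa(x)$ has been output. The tuples $\kappa(x),x,y,x'$ all agree on $X$. Since $y$ and $x'$ are live, neither conflicts with $\kappa(x)$, so both agree with it on $Y$. Then $x'$ and $y$ do not violate $X\to Y$, a contradiction.

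Let $a$ and $a'$ be the numbers of pushing steps with owner outside and inside $K$, respectively. The claim gives $\sum_{x\notin K}c(x)\le a+kn$. Since $a+a'\le n$,
\[
T\le k(a+kn)+(k-1)n+a'+n\le k(k+2)n.\qedhere
\]
\end{proof}

\subsection{Arbitrary conflict graphs}
\begin{theorem}\label{thm:main}
There is a randomized cleaning procedure that uses only the conflict graph and asks $O(n\log^9n)$ questions in expectation, for every graph and every total acyclic priority fixed in advance. The implied constant is absolute. The expected number of arithmetic operations and random draws is polynomial in $n$.
\end{theorem}

The proof occupies the rest of this section. When a tuple dies, the whole neighborhood of its killer dies too. We put weights of near-linear total on the tuples, so that this neighborhood is heavy enough to pay for finding the killer by sampling. However, many tuples on the stack may have killers with almost the same neighborhood, and it can pay only once. The procedure must therefore learn: after finding dominating tuples, it samples more often among the tuples that share neighbors with them.

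The procedure cannot recognize killers, and it cannot afford to learn from all dominating tuples. The harmful ones are those that would have died soon after being pushed. We filter them out by returning to an earlier state and trying the push there.

\subsubsection{Weights}
For $w:r\to[1,\infty)$ and $S\subseteq r$, let $w(S)=\sum_{y\in S}w(y)$. Call $w$ \emph{balanced on} $A$ if
\begin{equation}\label{eq:bal}
\sum_{z\in v(x)\cap A}\frac1{w(v(z)\cap A)}\le1\qquad\text{for all }x\in A.
\end{equation}

\begin{proposition}\label{prop:weights}
There is a bound $W=O(n\log^2n)$ with the following property. Given a decreasing sequence of subsets of $r$, one at a time, we can deterministically maintain weights that never decrease, are balanced on the current set, and have total at most $W$. No questions are needed.
\end{proposition}
\begin{proof}
We first construct, with hindsight, one function $w^*$ that is balanced on all the sets. List $r$ as $u_1,\dots,u_n$ so that every set in the sequence is a prefix. Put $a_i(z)=w^*(v(z)\cap\{u_1,\dots,u_i\})$. For $i=1,\dots,n$, let $w^*(u_i)$ be the least number $\ge1$ for which
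\[
\sum_{z\in v(u_i)}\frac1{a_i(z)}\le1.
\]
Then $w^*(u_i)\le n$, and $w^*$ is balanced on every prefix. Either $w^*(u_i)=1$ or the sum equals~$1$, so
\[
w^*(u_i)\le1+\sum_{z\in v(u_i)}\frac{a_i(z)-a_{i-1}(z)}{a_i(z)}.
\]
For fixed $z$, the nonzero values $a_i(z)$ are nondecreasing and lie in $[1,n^2]$. The fractions belonging to $z$ thus sum to at most $1+\ln n^2$. Hence $w^*(r)\le n(2+2\ln n)$.

The online weights start at $w\equiv1$. Let $A$ be the current set, and write $g(z)=w(v(z)\cap A)$ and $g^*(z)=w^*(v(z)\cap A)$. As long as the sum in \eqref{eq:bal} has a value $\sigma>1$ for some $x\in A$, multiply the weight of each $y\in A$ by $1+c(y)$, where
\[
c(y)=\frac1\sigma\sum_{z\in v(x)\cap v(y)\cap A}\frac1{g(z)^2}\in[0,1].
\]
This update raises the total weight by $\sum_yw(y)c(y)=1$. With $z$ ranging over $v(x)\cap A$, the Cauchy--Schwarz inequality gives
\[
\sum_yw^*(y)c(y)=\frac1\sigma\sum_z\frac{g^*(z)}{g(z)^2}
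\ge\frac1\sigma\cdot\frac{\sigma^2}{\sum_z1/g^*(z)}\ge1.
\]
Since $\log_2(1+c)\ge c$ on $[0,1]$, the update raises $\sum_{y\in r}w^*(y)\log_2w(y)$ by at least~$1$. After $m$ updates we therefore have $m\le w^*(r)\log_2(n+m)$. So $m=O(n\log^2n)$, and the total weight is $n+m$.
\end{proof}

\subsubsection{The rule for choosing a candidate}
Put
\[
L=\lceil2\log_2n\rceil,\qquad M=256L^2,\qquad\eps=\frac1{8ML^3}.
\]
We may assume that $n$ exceeds a suitable absolute constant, since otherwise we can ask about all conflicts. In particular, $W<2^L$ and $M<2^L$. Before every step we rebalance the weights on the live set, using Proposition~\ref{prop:weights}.

\paragraph{Epochs and quotas.}
An \emph{epoch} is an interval $I=[a2^j,(a+1)2^j)\subseteq[0,2^L)$ of step numbers, with integers $a\ge0$ and $0\le j<L$. Every step lies in $L$ epochs. At the first step of $I$ we record the live set $A_I$ and the weights $w_I$. For $z\in A_I$ let
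\[
v_I(z)=v(z)\cap A_I,\qquad g_I(z)=w_I(v_I(z)).
\]
The \emph{level} of $z$ in $I$ is the number $i\in\{1,\dots,L\}$ with $2^{i-1}\le g_I(z)<2^i$. By \eqref{eq:bal}, each step of $I$ has at most $2^i$ candidates of level $i$.

Every $y\in A_I$ has a \emph{multiplier} $h_I(y)$, which starts at $2^{-2L}$ and changes only by doubling. The \emph{quota} of $z$ and the \emph{mass} of the epoch are
\[
q_I(z)=\frac1{g_I(z)}\sum_{y\in v_I(z)}w_I(y)h_I(y),\qquad
\mu_I=\sum_{y\in A_I}w_I(y)h_I(y).
\]
Exchanging the order of summation and using \eqref{eq:bal}, we get
\begin{equation}\label{eq:quota}
\sum_{z\in A_I}q_I(z)\le\mu_I.
\end{equation}

\paragraph{Drawing the candidate.}
Step $t$ draws its candidate from a distribution $p_t$ on $C_t$. For an epoch $I\ni t$ and a tuple $z\in C_t$, define at the start of the step
\begin{align*}
S_{I,t}(z)&=\{s\in I: s<t,\ z\in C_s,\ x_s\text{ is still on the stack}\},\\
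e_{I,t}(z)&=|S_{I,t}(z)|,\\
\pi_{I,t}(z)&=\textstyle\sum_{s\in S_{I,t}(z)}p_s(z),\\
d_{I,t}(z)&=\max\{0,\ q_I(z)-\pi_{I,t}(z)\}.
\end{align*}
Thus $\pi$ is the probability that the present stack has spent on $z$ during the epoch, and $d$ is the unmet part of the quota. We drop subscripts that are clear from the context. The epoch is \emph{behind} at $t$ if $D=\sum_{z\in C_t}d(z)$ is at least~$1$.

For each of the $L$ epochs $I\ni t$, give every candidate $z$ probability $1/(2Lg_I(z))$. If $I$ is behind, give $z$ a further $d(z)/(2LD)$. By \eqref{eq:bal}, these amounts add up to at most~$1$. Give the remainder to the first candidate. This defines $p_t$, and it ensures that
\begin{equation}\label{eq:base}
\pi_{I,t}(z)\ge\frac{e_{I,t}(z)}{2Lg_I(z)}.
\end{equation}
A step first computes $p_t$, then performs the audits described below, then saves the state of the run, and finally draws its candidate. The saved state includes the weights, the multipliers and the record of all earlier steps.

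\paragraph{Replays.}
A \emph{replay of $(s,z)$} takes a copy of the state saved at step $s$ and lets $z$ be the tuple drawn. It then continues the same procedure, audits included, with fresh random choices. The copy is discarded afterwards. Questions asked in replays are counted, even if they have been asked before. The run that is not a replay is the \emph{main run}, and $T$ is its number of steps.

\paragraph{Audits.}
At step $t$, each epoch $I\ni t$ that is not behind independently selects at most one level. It selects level $i$ with probability $\eps2^{-i}$, and then does the following.
\begin{enumerate}
\itemsep 0pt
\item Compare $x_t$ with all its candidates of level $i$. Let $U$ be the set of those that dominate $x_t$.
\item For each $z\in U$ with $e(z)>0$, pick $s\in S(z)$ with probability $p_s(z)/\pi(z)$. Replay $(s,z)$ until $z$ dies or $e(z)$ further steps have been made. If $z$ dies there without being output, remove it from $U$.
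\item The audit \emph{fails} if these replays need more than $ML2^i$ further steps in total, in which case they are cut off at that limit. Steps of nested replays do not count toward the limit. The audit also fails if the remaining set $U$ has $\sum_{z\in U}q_I(z)>M$.
\item If the audit does not fail, double $h_I(y)$ once for every $y\in\bigcup_{z\in U}v_I(z)$.
\end{enumerate}
In item~2 we have $x_s\le x_t<z$, so the replay begins by pushing $z$ and needs no question to do so. A replay is part of a legal run of Algorithm~\ref{alg:stack}. By Proposition~\ref{prop:stack}(3), \emph{no tuple of $K$ is ever removed from $U$}.

\subsubsection{Analysis}
We use a standard martingale inequality.

\begin{fact}\label{fact:mart}
Let $(\mathcal F_j)$ be a filtration and let $\xi_1,\dots,\xi_m\in[0,1]$, where $\xi_j$ is $\mathcal F_{j+1}$-measurable. With probability at least $1-\exp(-5L)$,
\[
\sum_j\E[\xi_j\mid\mathcal F_j]\le2\sum_j\xi_j+10L.
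\]
\end{fact}
\begin{proof}
On $[0,1]$ we have $\exp(-\xi)\le1-\xi/2$. Hence the exponential of $\sum_j(\frac12\E[\xi_j\mid\mathcal F_j]-\xi_j)$ has expectation at most~$1$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is $K$ by Proposition~\ref{prop:stack}. We first reduce the cost of the procedure to the length of the main run. From now on $\mu_I$ is the final mass of $I$ in the main run, or $0$ if $I$ never starts.

\begin{claim}\label{cl:cost}
The procedure halts with probability~$1$. Including all replays, it makes at most $2\,\E T$ steps and asks at most $4\,\E T$ questions in expectation. Moreover,
\[
\E\sum_I\mu_I\le2+\frac{\E T}{8L}.
\]
\end{claim}
\begin{proof}
An audit of level $i$ directly asks at most $2^i$ questions and directly starts at most $ML2^i$ steps. If it does not fail, it raises the mass by at most $\sum_{z\in U}g_I(z)q_I(z)\le M2^i$. Sum over the $L$ epochs and the $L$ levels. Conditionally on the past, the audits of any one step contribute in expectation at most
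\begin{itemize}
\itemsep 0pt
\item $\eps L^2\le1$ questions,
\item $\eps ML^3=1/8$ steps at the next depth of nesting, and
\item $\eps ML^2=1/(8L)$ mass.
\end{itemize}
The expected number of steps started at depth $j$ is therefore at most $8^{-j}$ times that at depth~$0$, where fewer than $n^2$ are started. This gives termination and the first two bounds. Finally, there are fewer than $2^{L+1}$ epochs, each with initial mass at most $2^{-L}$.
\end{proof}

\paragraph{Assigning steps to epochs.}
All steps mentioned below belong to the main run, unless a replay is specified. For a step $t$, let $t^*\ge t$ be the last step at which $x_t$ is live. At most $n$ steps have $t^*=t$. For any other step, consider the smallest dyadic interval containing $t$ and $t^*$. Its left half is an epoch $I\ni t$, and its right half $I^+$ contains $t^*$. We assign $t$ to $I$, and write $P_I$ for the set of steps assigned to $I$. Since live tuples are not popped,
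\begin{equation}\label{eq:stay}
\text{the owner of a step in $P_I$ stays on the stack for the rest of $I$.}
\end{equation}

For $P_I\ne\varnothing$, let $Y_I\subseteq A_I$ be the set of tuples whose last live step lies in $I\cup I^+$. For such epochs of one length, the intervals $I\cup I^+$ are disjoint, and all steps of $I$ are executed. Since weights never decrease, summing over the epochs with $P_I\neq\varnothing$ gives
\begin{equation}\label{eq:sums}
\sum_I|P_I|\le T,\qquad\sum_I|I|\le LT,\qquad\sum_Iw_I(Y_I)\le LW.
\end{equation}

\begin{claim}\label{cl:behind}
The epoch $I$ is behind at no more than $2L\mu_I$ steps of $P_I$.
\end{claim}
\begin{proof}
For such a step $t$ and $z\in C_t$, put $o_t(z)=d_t(z)/(2LD)$. Then $\sum_zo_t(z)=1/(2L)$, and $o_t(z)$ is at most both $p_t(z)$ and $d_t(z)$. Fix $z$, and let $t$ be the last of these steps with $o_t(z)>0$. By \eqref{eq:stay}, the earlier ones with $o_s(z)>0$ belong to $S_t(z)$. Hence
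\[
\sum_so_s(z)\le\pi_t(z)+d_t(z).
\]
As $d_t(z)>0$, the right side is the quota of $z$ at step $t$, which is at most its final quota. Sum over $z$ and use \eqref{eq:quota}.
\end{proof}

\paragraph{The probability that an audit fails.}
Let $U_t$ be the set of all candidates that dominate $x_t$. For $z\in U_s$, consider a complete replay of $(s,z)$, and let $\ell$ be the number of its steps after $s$ at which $z$ is live. Put
\[
\lambda_s(z,b)=\E\min\{\ell,b\}.
\]
The priority being fixed, this number is determined by the state saved at step $s$. It is also the conditional expectation of the same quantity in the main run, given that state and given that $z$ is drawn. Note that $\lambda_s(z,b)/b$ is nonincreasing in $b$. For $t\in I$ define
\begin{gather*}
\Phi_{I,t}=\sum_{z\in U_t}\ \sum_{s\in S(z)}p_s(z)\frac{\lambda_s(z,e(z))}{e(z)},
\qquad
\Gamma_{I,t}=\sum_{z\in U_t\cap K}\pi(z),\\
\varphi_{I,t}=\frac{1+\Gamma_{I,t}+3\Phi_{I,t}}M.
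\end{gather*}

\begin{claim}\label{cl:fail}
Given the history before step $t$ and the selected level, an audit of $I$ at step $t$ fails with probability at most $\varphi_{I,t}$.
\end{claim}
\begin{proof}
Let $i$ be the level, and imagine that the replays are not cut off at the limit of item~3. By \eqref{eq:base}, the expected length of the replay for $z$ is
\[
\sum_{s\in S(z)}\frac{p_s(z)}{\pi(z)}\,\lambda_s(z,e(z))
\le2L2^i\sum_{s\in S(z)}p_s(z)\frac{\lambda_s(z,e(z))}{e(z)}.
\]
By Markov's inequality, the total length exceeds $ML2^i$ with probability at most $2\Phi_{I,t}/M$.

A tuple $z\notin K$ survives its replay only if $\ell\ge e(z)$. Given $s$, this has probability at most $\lambda_s(z,e(z))/e(z)$. Also, $q_I(z)\le d(z)+\pi(z)$, and $D<1$ because $I$ is not behind. Tuples without a replay have $\pi(z)=0$. So the expected total quota of the remaining set is at most $1+\Gamma_{I,t}+\Phi_{I,t}$. Apply Markov's inequality again.
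\end{proof}

The sets $P_I$ and $Y_I$, and the killers, depend on the future of the run. To avoid conditioning on them, we prove three estimates that hold simultaneously for all parameter values. Let $\delta_{I,t}(y)$ be the conditional probability, given the history before step $t$, that $h_I(y)$ is doubled at step $t$.

\begin{claim}\label{cl:good}
With probability at least $1-2^{-L}$, all of the following hold.
\begin{enumerate}
\item[(a)] For every interval $J\subseteq[0,2^L)$, every $\theta\in r$ and every power of two $b<2^L$,
\[
\sum_{s\in J:\ x_s\le\theta}\ \ \sum_{z\in C_s:\ z>\theta}p_s(z)\lambda_s(z,b)\le2|J|+12Lb.
\]
\item[(b)] $1+\Gamma_{I,t}\le11L$ for every epoch $I$ and every step $t\in I$.
\item[(c)] $\sum_{t\in I}\delta_{I,t}(y)\le20L$ for every epoch $I$ and every $y\in A_I$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Fix $J$, $\theta$ and $b$. Let $s_1<s_2<\cdots$ be the steps in $J$ whose owner is at most $\theta$. Let $\mathcal F_j$ be the history just before the draw at $s_j$, or the whole run if $s_j$ does not exist. If the tuple $z$ drawn at $s_j$ is greater than $\theta$, put $\xi_j=\min\{\ell,b\}/b$, where $\ell$ is the number of later steps of the main run at which $z$ is live. In all other cases put $\xi_j=0$.

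Such a tuple $z$ is pushed, and while it is live every owner is at least $z>\theta$. So all steps counted by $\ell$ precede $s_{j+1}$, and $\xi_j$ is $\mathcal F_{j+1}$-measurable. For the same reason, the first $\min\{\ell,b\}$ steps after $s_j$ form disjoint sets for different $j$. They lie in $J$ or among the $b$ steps after $J$. Hence $b\sum_j\xi_j\le|J|+b$. The left side of (a) equals $b\sum_j\E[\xi_j\mid\mathcal F_j]$, and Fact~\ref{fact:mart} bounds it by $2(|J|+b)+10Lb$.

(b) Fix $x\in r$. Call a step $s$ \emph{fatal for $x$} if $x_s\le x$ and the drawn tuple belongs to $K$ and dominates $x$. Let $\xi_s$ indicate that $s$ is the first fatal step, and condition on the history just before each draw. Since $\sum_s\xi_s\le1$, Fact~\ref{fact:mart} shows that the conditional probabilities of being fatal, summed up to the first fatal step, total at most $2+10L$.

Now suppose that $x=x_t$. The tuple $z>x$ drawn at an earlier fatal step would have been pushed. It cannot be on the stack at step $t$, so it would have been output, which kills $x$. Hence no step before $t$ is fatal for $x$. Every term $p_s(z)$ of $\Gamma_{I,t}$ has $s<t$, $x_s\le x$, $z\in K$ and $x\prec z$. So $\Gamma_{I,t}\le2+10L$.

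(c) The mass of an epoch never exceeds $1+2^L\cdot M2^L\le2^{3L}$. As $w_I(y)\ge1$, the multiplier $h_I(y)$ is doubled at most $5L$ times. Apply Fact~\ref{fact:mart} to the indicators of these doublings.

We have used Fact~\ref{fact:mart} at most $2^{2L}nL+n+2^{L+1}n\le2^{4L}$ times. A union bound finishes the proof.
\end{proof}

The next claim is the heart of the argument. A candidate that stays above the stack for $b$ steps of $P_I$ lies above one of a few thresholds, and (a) limits the probability spent on long-lived pushes across each threshold.

\begin{claim}\label{cl:phi}
If (a) holds, then $\sum_{t\in P_I}\Phi_{I,t}\le2L|I|+12L^2|P_I|$ for every epoch $I$.
\end{claim}
\begin{proof}
For $s\in I$ and $z\in U_s$ let
\[
R(s,z)=\{t\in P_I: z\in U_t,\ s\in S_t(z)\}.
\]
If $t$ is the $j$-th element of $R(s,z)$, then $S_t(z)$ contains $s$ and, by \eqref{eq:stay}, the $j-1$ earlier elements. So $e_t(z)\ge j$. Let $b$ range over $1,2,4,\dots$. Grouping the indices $j$ into blocks $[b,2b)$ gives
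\[
\sum_{t\in R(s,z)}\frac{\lambda_s(z,e_t(z))}{e_t(z)}
\le\sum_{j=1}^{|R(s,z)|}\frac{\lambda_s(z,j)}j
\le\sum_{b\le|R(s,z)|}\lambda_s(z,b).
\]
Consequently,
\begin{equation}\label{eq:dyadic}
\sum_{t\in P_I}\Phi_{I,t}\le\sum_{b\le|P_I|}\ \ \sum_{(s,z):\ |R(s,z)|\ge b}p_s(z)\lambda_s(z,b).
\end{equation}

Fix $b$. Write $P_I=\{t_1<\dots<t_m\}$, and let $t_0$ be the first step of $I$. For $1\le a\le\lfloor m/b\rfloor$ put
\[
J_a=[t_{(a-1)b},\,t_{ab}),\qquad\theta_a=x_{t_{ab}}.
\]
Suppose that $|R(s,z)|\ge b$. At least $b$ elements of $P_I$ come after $s$, and one of the first $b$ of them has the form $t_{ab}$. Then $s\in J_a$, and the last element $t$ of $R(s,z)$ satisfies $t\ge t_{ab}$. The tuple $x_s$ is on the stack at steps $s$ and $t$, hence also at step $t_{ab}$. By \eqref{eq:stay}, $\theta_a$ is on the stack at step $t$. Therefore
\[
x_s\le\theta_a\le x_t<z.
\]
So the pair $(s,z)$ occurs in the sum (a) for $J_a$, $\theta_a$ and $b$. The intervals $J_a$ are disjoint subsets of $I$. The inner sum in \eqref{eq:dyadic} is thus at most
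\[
\sum_a\big(2|J_a|+12Lb\big)\le2|I|+12Lm.
\]
There are at most $L$ values of $b$.
\end{proof}

Let $Q_I$ be the set of steps $t\in P_I$ such that $x_t\notin K$ and $I$ is not behind at $t$.

\begin{claim}\label{cl:progress}
If (c) holds and $P_I\ne\varnothing$, then
\[
\sum_{t\in Q_I}(1-\varphi_{I,t})\le\frac{40L}\eps\,w_I(Y_I).
\]
\end{claim}
\begin{proof}
Consider any step $t\in I$ at which $I$ is not behind, and any $z\in U_t\cap K$, of level $i$. An audit of level $i$ never removes $z$ from $U$. By Claim~\ref{cl:fail}, every $y\in v_I(z)$ has $\delta_{I,t}(y)\ge\eps2^{-i}\max\{0,1-\varphi_{I,t}\}$. Since $g_I(z)\ge2^{i-1}$,
\[
\sum_{y\in v_I(z)}w_I(y)\delta_{I,t}(y)\ge\frac\eps2(1-\varphi_{I,t}).
\]
This holds for all such $t$ and $z$ in every run. For $t\in Q_I$ we may take $z=\kappa(x_t)$, by Proposition~\ref{prop:stack}(3). This tuple is output after step $t^*\in I^+$ and before any further step, so $v_I(z)\subseteq Y_I$. Summing over $t\in Q_I$ and using (c), we obtain
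\[
\frac\eps2\sum_{t\in Q_I}(1-\varphi_{I,t})
\le\sum_{y\in Y_I}w_I(y)\sum_{t\in I}\delta_{I,t}(y)\le20L\,w_I(Y_I).\qedhere
\]
\end{proof}

\paragraph{Counting the steps.}
At most $n$ steps are unassigned, and at most $2n$ have their owner in $K$. Let $B$ be the number of assigned steps at which their assigned epoch is behind. Then
\[
T\le3n+B+\sum_I|Q_I|.
\]
Claims~\ref{cl:cost} and~\ref{cl:behind} give $\E B\le4L+\E T/4$. On the event of Claim~\ref{cl:good}, part (b), Claim~\ref{cl:phi} and \eqref{eq:sums} give
\[
\sum_I\sum_{t\in Q_I}\varphi_{I,t}\le\frac{11LT+3\cdot14L^2T}M\le\frac T4.
\]
On the same event, Claim~\ref{cl:progress} and \eqref{eq:sums} then give
\[
\sum_I|Q_I|\le\frac T4+\frac{40L^2W}\eps.
\]
The complementary event contributes at most $1$ to $\E T$, because $T<2^L$. Altogether,
\[
\E T\le1+3n+4L+\frac{\E T}2+\frac{40L^2W}\eps.
\]
Since $1/\eps=O(L^5)$ and $W=O(nL^2)$, we conclude that $\E T=O(n\log^9n)$. Claim~\ref{cl:cost} turns this into the bound on questions. Apart from its replays, each step takes polynomially many operations, so the same claim gives the bound on operations.
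\end{proof}

\section{Related work}\label{sec:related}
Priorities, categoricity and the view of a total priority as a cleaning program come from \cite{SC05} and are developed in \cite{SCM12}. Fagin, Kimelfeld and Kolaitis \cite{FKK15} classify the complexity of checking $g$-repairs. Kimelfeld, Livshits and Peterfreund \cite{KLP17} study whether a given partial priority already leaves a single preferred repair. In these papers the priority is part of the input. Bienvenu, Bourgaux, Inoue and Jean \cite{BBIJ25} address the burden of specifying it, by deriving it from rules rather than from individual questions.

Identifying a hidden acyclic orientation of a known graph is the game studied by Aigner, Triesch and Tuza \cite{ATT95}. Pikhurko \cite{Pik10} shows that its worst case is $(1/4+o(1))n^2$ questions. Jiang, Wang, Zhang and Zhang \cite{JWZZ23} recover the orientation with $\tilde O(n\omega+n^{3/2})$ questions, with high probability, when its transitive closure has width $\omega$. This solves our problem too, but the width can be linear. Example~\ref{ex:bip} shows that every method that first recovers the orientation is quadratic in the worst case.

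\emph{Generalized sorting} is the case in which the orientation has a directed Hamiltonian path. Huang, Kannan and Khanna \cite{HKK11} gave the bound $\tilde O(n^{3/2})$. It was improved in \cite{KN21,BF26}, then to $O(n\log^4n)$ by Khanna, Putterman and Song (see \cite{DM26}), and finally to the optimal $O(n\log n)$ \cite{DM26,OGS26}. Under that promise, sorting gives a better bound than Theorem~\ref{thm:main}. Our theorem needs no such promise, and we know of no reduction of cleaning to sorting. The first ascent of Algorithm~\ref{alg:stack} is the elimination procedure that finds an extreme vertex with at most $n$ questions, as in \cite[Proposition~2]{KN21}.

Preis \cite{Pre99} finds a matching of locally heaviest edges in linear time by examining the two ends of an edge alternately. For two keys, the linear bound of Theorem~\ref{thm:fd} is essentially his. Our proof extends the alternation to arbitrary functional dependencies, whose conflicts need not form cliques. Recursive evaluation of a greedy independent set is also used in sublinear algorithms \cite{NO08}. There the algorithm chooses the order at random and pays for access to the graph. Here the graph is free, and the order is hidden and arbitrary.

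The doubling of multipliers follows the reweighting method of Littlestone \cite{Lit88} and Clarkson \cite{Cla95}. The quotas and the online part of Proposition~\ref{prop:weights} are modeled on online set cover \cite{AAABN09}. The usual randomized rounding for set cover assumes that the requests do not depend on the random choices. That assumption fails here, because the sampled tuples influence which tuples die. The replays and Claim~\ref{cl:phi} deal with this dependence.

\section{Conclusions and future work}
A total acyclic priority can be executed as a cleaning program after reading, in expectation, only a near-linear part of it, whatever the conflict graph. Table~\ref{tab:summary} collects the worst-case bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|c|}
\hline
Goal & Acyclic priority & Conflicts & Lower & Upper\\
\hline\hline
repair & total & $k$ dependencies & $n-1$ & $k(k+2)n$\\
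repair & total & any graph & $n-1$ & $O(n\log^9n)$ expected\\
repair & partial & one key & $\Omega(n^2)$ & $O(n^2)$\\
priority & total & one dependency & $\lfloor n^2/4\rfloor$ & $O(n^2)$\\
\hline
\end{tabular}
\caption{\label{tab:summary}Numbers of questions; the last row was known}
\end{table}

Theorem~\ref{thm:main} is an asymptotic result, and its constants and logarithmic factors are far too large for practical use. We have no superlinear lower bound for total priorities, so $O(n)$ expected questions may be enough on every graph. We also leave open whether randomization is necessary for a near-linear bound, and what the best dependence on $k$ is in Theorem~\ref{thm:fd}.

Our arguments apply to any constraints whose conflicts involve two tuples. They use the fact that keeping a tuple deletes all its neighbors. This fails for the conflict hypergraphs of general denial constraints, which would need a different way to pay for the questions.

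\end{document}
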